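# A SHORT PROOF OF THE SIGMA-DELTA ERROR BOUND FOR SOBOLEV DUALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Lammers, Powell and Yılmaz showed that a stable $r$th order Sigma-Delta ($\Sigma\Delta$) scheme, decoded with the $r$th order Sobolev dual, has error $\mathcal O(N^{-r})$. Their frames consist of $N$ uniform samples of a piecewise-$C^1$ path in $\mathbb R^d$ whose components are linearly independent (modulo finite sets). A short proof of this theorem is given, in which the Riemann sum analysis is replaced by one finite difference identity. The only property of the path that is used is continuity at $d$ interior points whose images form a basis. The constant is explicit in $r$. Combined with known one-bit schemes, it gives root-exponential accuracy on a ball of inputs for every bounded path with this property.

## 1. INTRODUCTION

A $\Sigma\Delta$ quantizer replaces the coefficients of a redundant expansion by elements of a finite alphabet, in such a way that the coefficient errors are the $r$th differences of a bounded sequence. For bandlimited functions, Daubechies and DeVore [7] proved that the reconstruction error then decays like the $r$th power of the reciprocal oversampling ratio. The corresponding theory for frames of $N$ vectors in $\mathbb R^d$ began with [1]. There the rate $N^{-r}$ can fail if one reconstructs with the canonical dual [14], although it holds for specially designed frames [3].

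Blum, Lammers, Powell and Yılmaz [2] introduced Sobolev duals and obtained the rate $N^{-r}$ for frames sampled from piecewise-$C^1$ paths, see [2, Theorem 5.4]. They reduce the problem to a lower bound for the $r$-fold partial sums of the frame coefficients, and this bound is where the work lies. They approximate the sums by $r$-fold integrals and control the remainders in a six-step appendix, which treats jumps separately. They then show that the limiting quadratic form is positive definite. The later accounts [6, 12] rely on this argument, and we know of no other proof for general paths. Bounds that are explicit in $r$ were found in [13] for harmonic frames and Sobolev self-dual frames.

**Overview.** We keep the reduction of [2] and prove the lower bound differently. By continuity, the frame coefficients of a unit vector have one sign and stay away from zero on some block of indices of length proportional to $N$. Sums taken inside this block have no cancellation. An $r$th difference with a long step extracts exactly such sums from the $r$-fold partial sums. No derivatives, integrals or remainder terms are needed. The result is Theorem 4.4, which contains [2, Theorem 5.4] and whose proof uses only elementary linear algebra.

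The identity we use, (4.1) below, is classical. It underlies the decimation filters of Candy [4] and their analysis by Daubechies and Saab [8], and the same weights occur in work of Huynh and Saab [11] on random measurements. The closest use is by Lin [15], who applies long-step differences to $r$-fold partial sums for a class of unitarily generated frames and analyzes the outcome by diagonalization. Lemma 4.3 is also a discrete form of a familiar principle behind van der Corput's lemma: a function whose $r$th derivative stays away from zero cannot be small on most of an interval, e.g., [5]. Our contribution is to observe that the identity, together with local constancy of sign, proves the theorem of [2] in full.

Sections 2 and 3 give the definitions and the reduction. Section 4 proves the theorem, and Section 5 derives root-exponential accuracy from it. The Appendix, which is not needed for the proof, shows that linear independence in [2] has to be understood modulo finite sets.

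## 2. FINITE FRAMES AND SIGMA-DELTA QUANTIZATION

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_{op}$ for the Euclidean operator norm. A *frame* for $\mathbb R^d$ is a $d\times N$ matrix $E$ of rank $d$, identified with its list of columns. The *frame coefficients* of $x\in\mathbb R^d$ are the entries of $E^*x$. A *dual* of $E$ is a $d\times N$ matrix $F$ with $FE^*=I$.

Let $S$ be the shift on $\mathbb R^N$ and let $\Delta$ be the backward difference:
$$S(w_1,\dots,w_N)=(0,w_1,\dots,w_{N-1}),\qquad \Delta=I-S.$$
Then $\|S\|_{op}\le1$ and $\Delta$ is invertible. In the notation of [2], $\Delta=D^*$.

An *$r$th order $\Sigma\Delta$ scheme* with finite alphabet $\mathcal A\subset\mathbb R$ reads the coefficients $y=E^*x$ in order. It produces outputs $q_n\in\mathcal A$ and states $u_n\in\mathbb R$, both determined by $y_1,\dots,y_n$, such that
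$$E^*x-q=\Delta^ru. \tag{2.1}$$
This includes the recursion (3.2) of [2] with its zero initial conditions, $u_n$ being the variable denoted there by $u_n^r$. Given a family of frames, the scheme is *stable for $\|x\|\le\eta$* if $\|u\|_\infty\le C$ for all such $x$ and all frames in the family, with a single constant $C$.

## 3. SOBOLEV DUAL FRAMES

**Definition 3.1** ([2, Definition 4.2]). Let $E$ be a frame and put $G=\Delta^{-r}E^*$. The *$r$th order Sobolev dual* of $E$ is
$$F=(G^*G)^{-1}G^*\Delta^{-r}.$$

The matrix $G$ is injective, so $F$ is well defined, and $FE^*=(G^*G)^{-1}G^*G=I$. The next lemma is the reduction made in [2], phrased as a projection.

**Lemma 3.2.** *Let $F$ be the $r$th order Sobolev dual of a frame $E$. If (2.1) holds, then*
$$\|\Delta^{-r}E^*(x-Fq)\|\le\sqrt N\,\|u\|_\infty .$$

*Proof.* We have $x-Fq=F(E^*x-q)=(G^*G)^{-1}G^*u$. Hence $G(x-Fq)$ is the orthogonal projection of $u$ onto the range of $G$, and its norm is at most $\|u\|\le\sqrt N\|u\|_\infty$. $\square$

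## 4. RECONSTRUCTION ERROR WITH SOBOLEV DUALS

For a path $E:[0,1]\to\mathbb R^d$, let $E_N$ be the $d\times N$ matrix with columns $E(n/N)$, $1\le n\le N$.

**Definition 4.1.** A path $E$ is *admissible* if it is continuous at some points $t_1,\dots,t_d\in(0,1)$ for which $E(t_1),\dots,E(t_d)$ is a basis of $\mathbb R^d$.

**Example 4.2. Piecewise-$C^1$ frame paths.** The paths of [2, Definition 5.1] have piecewise-$C^1$, linearly independent components, and $E_N$ is a frame for all large $N$. As usual for piecewise continuous functions, we take independence to mean that no nontrivial linear combination vanishes outside a finite set.

Every such path is admissible. Otherwise some $v\neq0$ would be orthogonal to $E(t)$ at every point of continuity $t\in(0,1)$, and $\langle v,E(t)\rangle$ would vanish outside a finite set. The Appendix shows that this reading of independence omits no path for which the conclusion of [2, Theorem 5.4] is true.

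**Lemma 4.3.** *Let $r,m$ be positive integers, let $a\ge0$, and let $w\in\mathbb R^N$. If $(r+1)m$ consecutive entries of $\Delta^rw$ are at least $a$, then*
$$\|w\|\ge 2^{-r}a\,m^{r+1/2}.$$

*Proof.* Since $I-S^m=(I+S+\dots+S^{m-1})\Delta$ and the factors commute,
$$(I-S^m)^rw=(I+S+\dots+S^{m-1})^r\Delta^rw. \tag{4.1}$$
Let $n$ be one of the last $m$ indices of the given block. The $n$th entry of the right side is the sum of the $m^r$ numbers $(\Delta^rw)_{n-i_1-\dots-i_r}$ with $0\le i_1,\dots,i_r<m$. All these indices lie in the block, so the sum is at least $am^r$. The right side therefore has norm at least $am^r\sqrt m$. The left side has norm at most $2^r\|w\|$, because $\|I-S^m\|_{op}\le2$. $\square$

**Theorem 4.4.** *Let $E$ be an admissible path. There are constants $c,\delta>0$, depending only on $E$, such that the following holds for all integers $r\ge1$ and $N\ge(r+1)/\delta$. The matrix $E_N$ is a frame, and whenever $E_N^*x-q=\Delta^ru$, its $r$th order Sobolev dual $F_N$ satisfies*
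$$\|x-F_Nq\|\le\frac1c\left(\frac{4(r+1)}{\delta}\right)^{r+1/2}\frac{\|u\|_\infty}{N^r}. \tag{4.2}$$
*In particular, if $q$ is produced by an $r$th order $\Sigma\Delta$ scheme that is stable for $\|x\|\le\eta$, then $\|x-F_Nq\|=\mathcal O(N^{-r})$, uniformly for $\|x\|\le\eta$.*

*Proof.* Let $t_1,\dots,t_d$ be as in Definition 4.1. The function $v\mapsto\max_j|\langle v,E(t_j)\rangle|$ is a norm on $\mathbb R^d$, so it is bounded below by $2c\|v\|$ for some $c>0$. By continuity, choose $\delta>0$ so that each interval $J_j=(t_j,t_j+\delta]$ lies in $(0,1]$ and $\|E(t)-E(t_j)\|\le c$ for $t\in J_j$. Then for every $v\in\mathbb R^d$ there are an index $j$ and a sign $\varepsilon\in\{-1,1\}$ such that
$$\varepsilon\langle v,E(t)\rangle\ge c\|v\|\qquad\text{for all }t\in J_j. \tag{4.3}$$

Put $m=\lfloor\delta N/(r+1)\rfloor$. Since $\delta N/(r+1)\ge1$, we have $m\ge\delta N/(2(r+1))$. The interval $J_j$ contains at least $\lfloor\delta N\rfloor\ge(r+1)m$ consecutive points $n/N$. By (4.3), Lemma 4.3 applies to $w=\varepsilon\Delta^{-r}E_N^*v$ with $a=c\|v\|$, and gives
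$$\|\Delta^{-r}E_N^*v\|\ge2^{-r}c\,m^{r+1/2}\|v\|\ge c\left(\frac{\delta N}{4(r+1)}\right)^{r+1/2}\|v\|. \tag{4.4}$$
Thus $E_N^*$ is injective, and $E_N$ is a frame. Now take $v=x-F_Nq$. By Lemma 3.2 the left side of (4.4) is at most $\sqrt N\|u\|_\infty$, which is (4.2). $\square$

By Example 4.2, this proves [2, Theorem 5.4], including the independence of the implicit constant from $x$.

## 5. ROOT-EXPONENTIAL ACCURACY

Since (4.2) is explicit in $r$, the order can be chosen as a function of $N$, as in [7, 10]. Krahmer, Saab and Ward [13] did this for harmonic and Sobolev self-dual frames. Their optimization now applies to every bounded admissible path, and so to all the paths of Example 4.2.

We use the following result of Güntürk [10] and Deift, Güntürk and Krahmer [9], see also [12, Proposition 1]. For each $0<\mu<1$ there is a constant $K$ such that, for every $r\ge1$, some $r$th order scheme with alphabet $\{-1,1\}$ satisfies
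$$\|y\|_\infty\le\mu\implies\|u\|_\infty\le(Kr)^r \tag{5.1}$$
for inputs $y$ of any length.

**Corollary 5.1.** *Let $E$ be admissible with $\|E(t)\|\le M$ for all $t$, and let $0<\mu<1$. There is $\beta>0$, depending only on $E$ and $\mu$, with the following property. Let $N\ge\beta^{-2}$, $r=\lfloor\beta\sqrt N\rfloor$ and $\|x\|\le\mu/M$. If $E_N^*x$ is quantized by an $r$th order scheme satisfying (5.1), and $F_N$ is the $r$th order Sobolev dual of $E_N$, then*
$$\|x-F_Nq\|\le e^{1-\beta\sqrt N}.$$

*Proof.* Since $r+1\le2r$ and $\sqrt r\le2^r$, there is $L\ge2/\delta$, depending only on $c,\delta,K$, such that
$$\frac1c\left(\frac{4(r+1)}\delta\right)^{r+1/2}(Kr)^r\le(Lr^2)^r\qquad\text{for all }r\ge1.$$
Take $\beta=(eL)^{-1/2}$. The stated choice of $r$ gives $r\ge1$ and $N\ge eLr^2\ge(r+1)/\delta$. Also $\|E_N^*x\|_\infty\le\mu$. By (4.2) and (5.1), the error is at most $(Lr^2/N)^r\le e^{-r}\le e^{1-\beta\sqrt N}$. $\square$

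## APPENDIX

Definition 5.1 of [2] does not say whether functions that differ at finitely many points are identified. If they are not, it allows a few paths that are not admissible. An example with $d=1$ is the characteristic function of the set $\{1\}$. The following proposition shows that for every such path the error fails to tend to zero, whatever decoder is used. Thus, under either reading, Theorem 4.4 covers every path for which the conclusion of [2, Theorem 5.4] holds.

**Proposition A.1.** *Let $E$ be continuous outside a finite set and not admissible. Fix $\eta>0$, a $\Sigma\Delta$ scheme with finite alphabet $\mathcal A$, and arbitrary maps $R_N:\mathcal A^N\to\mathbb R^d$. Let $q^N(x)$ be the output of the scheme for the input $E_N^*x$. Then there is $x$ with $\|x\|\le\eta$ such that*
$$\|x-R_N(q^N(x))\|\ge\eta/|\mathcal A|\qquad\text{for infinitely many }N.$$

*Proof.* As in Example 4.2, there is a unit vector $v$ with $\langle v,E(t)\rangle=0$ outside a finite set $T$. Let $X$ consist of $|\mathcal A|+1$ equally spaced points on the segment from $-\eta v$ to $\eta v$, endpoints included.

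Let $N$ be a prime larger than the reduced denominator of every rational number in $T$. Then $n/N\notin T$ for $1\le n<N$, so the first $N-1$ coefficients of every $x\in X$ vanish. Consequently the first $N-1$ entries of $q^N(x)$ are the same for all $x\in X$, and $q^N$ takes at most $|\mathcal A|$ values on $X$.

Two points of $X$ therefore have the same reconstruction. They are at least $2\eta/|\mathcal A|$ apart, so one of them has error at least $\eta/|\mathcal A|$. Since $X$ is finite, a single $x\in X$ has this property for infinitely many $N$. $\square$
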